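# The Cost of Progress in the Tree Update Template

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tree update template of Brown, Ellen and Ruppert builds non-blocking trees from the LLX and SCX primitives. It guarantees that some update eventually succeeds, provided nodes are frozen in the order of a fixed tree traversal. We determine how many attempts can fail in the meantime, for the standard implementation of the primitives from CAS and for constant-size updates that are retried deterministically.

Let $c$ be the number of processes and $h$ the height of the tree. If each update freezes a connected set of nodes from the top down, the worst-case amortized number of failed attempts per successful update is $\Theta(c\cdot\min\{c,\sqrt h\})$, and no traversal order does better. With an in-order traversal, which the template also allows, it is $2^{\Theta(c)}$, even for trees of height $O(\log c)$. The gap occurs in the chromatic tree itself. Starting from an empty dictionary, $c$ operations cause $O(c^{5/2})$ failed attempts under the original breadth-first order, but can cause $\Omega(2^{c/3})$ under in-order.

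## 1 Introduction

A non-blocking data structure promises that some operation will finish, but does not say when. The tree update template of Brown, Ellen and Ruppert [4] makes this promise for a whole class of trees. An update takes snapshots of a few neighbouring nodes using LLX and then tries to change one pointer using SCX. If the attempt fails, it is repeated. The progress property of the template (P3 in [4]) says that infinitely many attempts include infinitely many successes. We ask how far this can be strengthened to a quantitative bound.

If SCX were an atomic instruction, every failure would be caused by a concurrent success, so $c$ processes would have at most $c$ failures per success. The implementation from CAS [3] is different. An SCX *freezes* its nodes one at a time, and aborts when it reaches a node that has been frozen since its snapshot was taken. The nodes it has already frozen are released, but other processes' snapshots of them remain invalid. Thus one failure can cause others.

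To exclude livelock, postcondition PC8 of the template requires nodes to be frozen in the order of a fixed traversal. In-order and breadth-first traversals are offered as examples. We show that these two choices are exponentially far apart, and that even the best choice has an overhead that grows with the height.

### Our Contributions

All of our bounds concern the implementation of LLX and SCX in [3] under an adversarial schedule. In this summary, updates have constant size and are retried deterministically.

- We prove an upper bound for every data structure that follows the template and freezes connected sets of nodes from the top down. An execution with $s$ successful updates and height at most $h$ has $O(c\min\{c,\sqrt h\}(s+c))$ failed attempts (Theorem 1).

- We show that this is optimal. For every traversal order, there is a data structure with two-node updates that has $\Omega(c\min\{c,\sqrt h\})$ failed attempts per success (Theorem 2).

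- We show that neither "top down" nor "connected" can be dropped. With in-order, $2^{\Omega(c)}$ attempts can fail between two successes in a tree of height $O(\log c)$ (Theorem 4). Exponentially many can also fail under breadth-first order if an update may skip a node (Theorem 5). No traversal order is worse than $2^{O(c)}$ (Theorem 6).

- We show that the chromatic tree of [4] becomes exponentially slow if its breadth-first order is replaced by in-order or post-order (Theorem 8). For in-order, this remains true if every attempt validates its snapshots just before its SCX (Theorem 9).

## 2 Related Work

LLX and SCX were introduced by Brown, Ellen and Ruppert [3]. Their implementation uses the cooperative technique [1, 12]. Like the transactional memory of Shavit and Touitou [11], it acquires nodes in a fixed order and avoids recursive helping. Its progress proof uses a *blame graph*, in which a failed SCX points to an SCX that interfered with it. We use the same relation. Our upper bound rests on the additional structure that this relation has when a tree is frozen from the top down.

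Amortized bounds are known for particular data structures. Fomitchev and Ruppert [6] and Shafiei [10] analysed linked lists. Ellen, Fatourou, Helga and Ruppert [5] obtained amortized step complexity $O(h+c)$ for an unbalanced search tree. One of the main difficulties in their analysis is a chain of overlapping deletions that make one another fail.

The closest work is by Ko [8]. He showed that the chromatic tree of [4] can take $\Omega(hc)$ amortized steps, because a failed attempt restarts its search from the top. He then proved a bound of $O(c+\log n)$ for a version with backtracking, where $n$ is the number of keys, and suggested that similar analyses apply to other balanced trees built from LLX and SCX. His analysis uses a specific top-down freezing order. Our results are consistent with his, but show that such a bound cannot follow from the template alone. We count failed attempts, so backtracking does not affect our lower bounds. We know of no earlier superpolynomial lower bound for these primitives, and no earlier amortized bound for the template in general.

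Our exponential schedules are recursive in the same way as the classical bad executions of the asynchronous Bellman–Ford algorithm [9]. They do not apply to the multi-word CAS of Harris, Fraser and Pratt [7], which helps recursively and fails only when a value differs from the expected one.

## 3 LLX, SCX and the Template

There are $c$ asynchronous processes. The data structure is a tree with a permanent root $entry$. Its height is the number of edges on a longest path from $entry$.

An *attempt* is one execution of the template. It follows pointers from $entry$ to some node and performs LLX on that node. It then performs LLXs on further nodes, each obtained as a child in the snapshot of an earlier node, which we call its *source*. Finally, it invokes SCX$(V,R,fld,new)$. The sequence $V$ consists of nodes on which it performed LLX. It includes the set $R$ of nodes to be removed and the node containing the pointer $fld$ to be changed. The attempt *fails* if an LLX returns no snapshot or the SCX aborts. An update has *size* at most $k$ if each attempt performs LLXs on at most $k$ nodes, once each, and creates at most $k$ nodes.

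A *traversal order* is a rule that totally orders the nodes of each tree and depends only on the shape of the tree. PC8 requires $V$ to be sorted by a fixed traversal order whenever the tree does not change during the attempt. Postcondition PC1 calls $V$ a subsequence of the nodes accessed by LLX. We read this as containment, as [4] does: its TryDelete reorders these nodes, and in-order could not be used otherwise. Theorem 5 holds under the literal reading as well.

An SCX is *in progress* until it *ends* by committing or aborting. Other processes may help it, and we attribute their steps to the SCX being helped. We use the following facts from [3, Section 4.2] and [4, Appendix B].

**F1:** If LLX$(r)$ returns a snapshot, it is linearized at a step when $r$ is in the tree, $r$ has the children in the snapshot, and every SCX that has frozen $r$ so far has ended.

**F2:** An SCX freezes a prefix of $V$, in order, each node once. It freezes $r$ only if no other SCX has frozen $r$ since its attempt's LLX$(r)$ was linearized. If it freezes all of $V$, it changes $fld$ by one *update CAS* and then commits. If it aborts, the first node it did not freeze was frozen by another SCX between that node's LLX and the abort. An SCX ends before its caller returns and has no effect after it ends.

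**F3:** The tree changes only at update CAS steps. Each replaces the connected (possibly empty) set $R$ below $fld$ by a connected set of new nodes, and keeps the subtrees hanging below them.

**F4:** If $r$ is in the tree throughout an LLX$(r)$ that returns no snapshot then, during this LLX, either $r$ is frozen or an SCX that has frozen $r$ ends.

F4 is immediate from the code. If $r$ is not frozen anew during the LLX, then the LLX found $r$ frozen for an SCX in progress. Before returning, it either sees that this SCX has ended or helps it end.

An SCX is *successful* if it performs its update CAS. These steps divide an execution into *epochs*, during each of which the tree is fixed. An attempt is *inner* if it begins and terminates within one epoch. We assume the following.

**RETRY:** In each epoch, the failed inner attempts of any one process perform LLXs on at most $k$ different nodes in total.

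This holds whenever a process responds to failure by repeating the same deterministic update of size at most $k$.

A node is *stale* for an attempt if it has been frozen since the attempt's LLX on it. In our lower bounds, processes are paused only between primitives, so no helping occurs. An LLX on a node in the tree then always returns a snapshot. An SCX succeeds if no node of $V$ is stale. Otherwise, it freezes exactly the nodes before the first stale one and aborts. A process is *idle* when it is between attempts.

## 4 Top-Down Updates

Consider the following condition on every SCX.

**TOP:** Each node of $V$, except the first, appears in $V$ after its source.

It holds if $V$ is connected and is sorted in breadth-first order or pre-order, according to the attempt's own snapshots.

### 4.1 An upper bound

**Theorem 1.** *Suppose all updates have size at most $k$ and satisfy RETRY and TOP. Any finite execution with $s$ successful SCXs, during which the height is at most $h\ge1$, contains*
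$$O\big(k^2\,c\,\min\{c,\sqrt h\}\,(s+c)\big)$$
*failed attempts.*

The full proof is in Appendix A. It has three steps.

First, under TOP, each SCX is blamed by at most one aborted SCX that has itself frozen something. These aborts therefore form chains that climb the tree, and there are $O(h)$ freezes per success, amortized.

Second, two chains cannot occupy the same node at the same time. If $b$ chains pass through one node during an epoch, they must spread out above it, which takes $\Omega(b^2)$ freezes unless many of them stop.

Third, a retrying process is affected only by freezes of its own $k$ nodes. By the first two steps, it fails $O(\sqrt h)$ times in an average epoch.

### 4.2 A matching lower bound for every order

**Theorem 2.** *Fix any traversal order, $c\ge6$ and $h\ge5$. There is a data structure of height at most $h$, with updates of size 2 that satisfy RETRY and sort $V$ by this order, with the following property. For arbitrarily large $s$, it has an execution with $s$ successful SCXs and $\Omega(c\min\{c,\sqrt h\}\,s)$ failed attempts.*

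*Proof.* Let $B=\min\{\lfloor (c-2)/4\rfloor,\lfloor\sqrt{h/5}\rfloor\}$ and $L=B^2+B+1$. The tree consists of a path $entry,\kappa,x_L,\dots,x_1$, with an extra leaf child attached to each $x_i$. Its height is $L+2\le5B^2\le h$. Node $\kappa$ stores an integer $q$, initially 0.

Each update replaces one node by a new copy, and its $V$ consists of this node and its parent. There are three kinds.

- Set$(q')$ replaces $\kappa$ by a copy that stores $q'$.
- Leaf$(i)$ replaces the leaf child of $x_i$.
- Copy$(a,m)$ reads $q$ on its way down and replaces $x_i$, where $i$ is the least integer greater than $q$ with $i\equiv a \pmod m$. It does nothing if $i\ge L$. We call $i$ the *position* of the attempt.

The shape of the tree never changes, so neither does the order. One process, the *driver*, performs all Set and Leaf updates. It always runs them alone, so they succeed.

**Case 1:** $x_i$ precedes $x_{i+1}$ for some $i$. Let $g=\lfloor(c-1)/2\rfloor$. There are $g$ *spoilers* and $g$ *victims*, all performing Copy$(i,L)$. Each spoiler pauses after LLX$(x_{i+1})$. The driver then performs Leaf$(i+1)$, which makes $x_{i+1}$ stale for all spoilers. Now do the following for each spoiler in turn.

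1. All victims perform both of their LLXs.
2. The spoiler performs LLX$(x_i)$ and its SCX, which freezes $x_i$ and aborts.
3. The victims perform their SCXs, which abort at $x_i$ without freezing anything.

This gives at least $g^2$ failures for one success, and it can be repeated.

**Case 2:** $x_{i+1}$ precedes $x_i$ for all $i$. There are $2B$ *relays*, performing Copy$(a,2B)$ for $a=1,\dots,2B$. The remaining $c-2B-1\ge c/2$ processes are victims and perform Copy$(0,B)$. The value $q$ will always be one of $0,B,\dots,(B-1)B$. Hence each position in $q+1,\dots,q+2B$ has exactly one relay, and new attempts by victims have position $q+B$.

A *token at $i$* is a paused attempt of a relay at position $i$ that has finished its LLXs, and for which $x_i$ is stale but $x_{i+1}$ is not. To *fire* the token, let it perform its SCX. This freezes only $x_{i+1}$ and aborts, so tokens at other positions remain tokens. If the relay for position $i+1$ is idle, we can *advance* the token: that relay performs its LLXs, and then the token is fired. The result is a token at $i+1$.

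A *phase* starts with $q=0$ and all processes idle. For $j=B,\dots,1$, create a token at 1 and advance it to $j$. To create it, let the relay for position 1 perform its LLXs and let the driver perform Leaf$(1)$.

The phase continues with $B$ rounds. Each round starts with tokens at $q+1,\dots,q+B$. Advance each of them by $B$ positions, highest token first. Each token is fired exactly once at position $q+B$. Just before this firing, all victims perform their LLXs. Just after it, they perform their SCXs, which abort at $x_{q+B+1}$ without freezing anything.

After each round but the last, the driver performs Set$(q+B)$. The relays that hold tokens keep their positions, since these lie in both the old and the new range. After the last round, all tokens are fired and the driver performs Set$(0)$.

A phase has $2B$ successes and at least $B^2c/2$ failures, and it can be repeated. The ratio is at least $cB/4=\Omega(c\min\{c,\sqrt h\})$. ∎

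For breadth-first order and pre-order, this data structure satisfies TOP. Thus Theorem 1 is tight for every constant $k\ge2$.

## 5 Other Updates

Without TOP, one freeze can cause several aborts that all freeze the same new node. Repeating this multiplies the number of failures.

### 5.1 Cascades

**Lemma 3.** *Consider a configuration with no SCX in progress, nodes $w_0,\dots,w_m$, and updates $U_1,\dots,U_m$. Suppose the sequence $V_i$ of $U_i$ contains $w_{i-1}$, and the set $Z_i$ of nodes preceding $w_{i-1}$ in $V_i$ contains $w_i$. Let $U_i$ be performed by its own group of $g_i\ge1$ idle processes. Assume that:*

*(a) $Z_i\cap Z_{i+1}=\emptyset$ for $1\le i<m$;*

*(b) if $g_i>1$, the first LLX of $U_i$ is on $w_{i-1}$;*

*(c) one more process can perform an update, the trigger, that replaces a leaf child of $w_0$ by a new leaf. This child is in no $V_i$, and the trigger freezes only it and $w_0$.*

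*Then there is an execution in which one SCX succeeds and then at least $g_1g_2\cdots g_m$ attempts fail, leaving all groups idle.*

*Proof.* To *arm* group $i$, let each member start an attempt and pause just after LLX$(w_{i-1})$. Arming freezes nothing. Define a schedule Cascade$(i)$ that does the following for each member $p$ of group $i$ in turn.

1. If $i<m$, arm group $i+1$.
2. Let $p$ finish its attempt.
3. If $i<m$, run Cascade$(i+1)$.

The execution arms group 1, performs the trigger, and runs Cascade$(1)$.

We show that, whenever Cascade$(i)$ is called, exactly one SCX has run since group $i$ was armed, and it froze $w_{i-1}$ but no node of $Z_i$. For $i=1$, this follows from (c).

Assume it holds for a call of Cascade$(i)$, and consider step 2. Node $w_{i-1}$ is stale for $p$. If $g_i=1$, no other SCX has run since $p$ was armed, so no node of $Z_i$ is stale. If $g_i>1$ then, by (b), $p$ performs all its LLXs on $Z_i$ during step 2, so again none is stale. Hence the SCX of $p$ freezes exactly $Z_i$ and aborts. Since $w_i\in Z_i$, condition (a) gives the claim for the call in step 3.

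By induction from $i=m$ downwards, Cascade$(i)$ leaves groups $i,\dots,m$ idle and contains $g_i\cdots g_m$ failed attempts by group $m$. ∎

An in-order traversal moves both down and up the tree. A long cascade therefore fits into a shallow tree.

**Theorem 4.** *For each $c\ge5$, there is a data structure of height $O(\log c)$, with updates of size at most 4 that satisfy RETRY and have connected sequences $V$ sorted in in-order, in which each success can be followed by at least $2^{c/10}$ failed attempts before the next success.*

*Proof.* We define a binary tree $T_d$ and a sequence $W_d$ of its nodes. The tree $T_0$ is a root $a$ with a left child $b$, and $W_0=\langle a,b\rangle$. In $T_{d+1}$, the root $a$ has a left child $b$, which has a right child $z$. The left and right subtrees of $z$ are copies of $T_d$. The sequence $W_{d+1}$ consists of $a$, the sequence of the right copy, the sequence of the left copy, and $b$.

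By induction, $W_d$ is decreasing in in-order, starts at the root, and ends at the root's left child.

Write $W_d=\langle w_0,\dots,w_m\rangle$. Let $U_i$ perform LLXs on the path joining $w_{i-1}$ and $w_i$, beginning at its highest node. Its $V_i$ is this path, sorted in in-order. It replaces one child of the highest node, lying on the path, by a copy.

Let $a_L,b_L$ and $a_R,b_R$ be the roots and their left children in the two copies. There are four kinds of consecutive pairs.

| $w_{i-1},\,w_i$ | Path | $Z_i$ | $g_i$ |
|---|---|---|---|
| $a,\,b$ in a copy of $T_0$ | $a,b$ | $\{b\}$ | 2 |
| $a,\,a_R$ | $a,b,z,a_R$ | $\{b,z,a_R\}$ | 1 |
| $b_R,\,a_L$ | $b_R,a_R,z,a_L$ | $\{z,a_L\}$ | 1 |
| $b_L,\,b$ | $b_L,a_L,z,b$ | $\{b\}$ | 1 |

Within any copy of any $T_j$, the first set $Z_i$ lies strictly below the root of the copy, and the last consists of that root's left child. Condition (a) follows from this and the table. Condition (b) is immediate. For (c), give the root of $T_d$ a right leaf child, and let the trigger replace it. Attach the resulting tree to $entry$.

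There are $2^d$ pairs of the first kind and $3(2^d-1)$ others, so at most $5\cdot2^d$ processes are used. Take $d=\lfloor\log_2(c/5)\rfloor$. The height is $3d+2$, and Lemma 3 gives $2^{2^d}\ge2^{c/10}$ failures. The execution can be repeated. ∎

### 5.2 Updates that skip a node

The template does not require $V$ to be connected. This alone permits exponential behaviour. Let $\varphi=(1+\sqrt5)/2$.

**Theorem 5.** *There is a data structure with updates of size at most 3 that satisfy RETRY, in which $\Omega(\varphi^{c/2})$ attempts can fail in one epoch. Every $V$ is in breadth-first order and is an order-preserving subsequence of the nodes accessed by LLX.*

*Proof.* Let $m=\lfloor(c-1)/2\rfloor$, and let the tree be a path $entry,x_{m+1},\dots,x_0$. For $0\le i<m$, there are two processes.

- $P_i$ performs LLXs on $x_{i+1},x_i$ and uses $V=\langle x_{i+1},x_i\rangle$.
- $Q_i$ performs LLXs on $x_{i+2},x_{i+1},x_i$ and uses $V=\langle x_{i+2},x_i\rangle$.

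Each tries to insert a new node just below the first node of its $V$.

Suppose a process $p$ is about to perform an SCX that will freeze only $x_i$, and all $P_j,Q_j$ with $j\ge i$ are idle. Define Spread$(i,p)$ as follows. If $i\ge m$, let $p$ perform its SCX. Otherwise:

1. $P_i$ and $Q_i$ perform their LLXs.
2. $p$ performs its SCX.
3. Run Spread$(i+2,Q_i)$.
4. Run Spread$(i+1,P_i)$.

By induction, Spread$(i,p)$ freezes only nodes $x_j$ with $j\ge i$, and leaves all $P_j,Q_j$ with $j\ge i$ idle. After step 2, $x_i$ is the only stale node of both $P_i$ and $Q_i$. Step 3 does not freeze $x_{i+1}$. Hence both recursive calls satisfy their preconditions, and both $P_i$ and $Q_i$ abort.

The number of failures, not counting that of $p$, satisfies $f(i)=f(i+1)+f(i+2)+2$ for $i<m$. Run Spread$(0,p)$, where $p$ successfully gives $x_0$ a child using $V=\langle x_0\rangle$. This gives $\Omega(\varphi^m)$ failures. ∎

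### 5.3 An upper bound for all orders

For constant $k$, Theorems 4 and 5 are tight up to the constant in the exponent. The proof of the following theorem is in Appendix A.

**Theorem 6.** *If all updates have size at most $k$ and satisfy RETRY and PC8, then any finite execution with $s$ successful SCXs contains at most $(s+1)2^{O(kc)}$ failed attempts.*

## 6 Application: Chromatic Trees

The chromatic tree of [4, Section 5] is a leaf-oriented binary search tree below some sentinel nodes. We need only the following about its operations.

- Insert performs LLXs on a leaf's parent and on the leaf, and includes both in $V$. If the key is present, it replaces the leaf by a new leaf. Otherwise, it replaces the leaf by an internal node with two leaves.
- Delete performs LLXs on a leaf's grandparent, its parent, the leaf and its sibling, in that order, and includes all four in $V$.
- An operation performs rebalancing steps only after its own SCX has succeeded.

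We count the search preceding an update or rebalancing step as part of the attempt. RETRY holds, since a process that fails searches again for the same key. Some attempts in [4] give up early because a pointer has changed. These are not inner, and Lemma 12 counts them with the other attempts that are not inner.

In [4], every $V$ is connected and in breadth-first order, so TOP holds. Starting from an empty dictionary, $c$ operations produce a tree of height $O(c)$ and give rise to $O(c)$ rebalancing steps [2]. Theorem 1 gives the following.

**Corollary 7.** *With the breadth-first order of [4], any execution of $c$ operations on an initially empty chromatic tree contains $O(c^{5/2})$ failed attempts.*

We now change only the order in which $V$ is sorted, as PC8 permits.

### 6.1 An exponential execution

**Theorem 8.** *Suppose $V$ is sorted by a traversal order in which every node follows all nodes of its left subtree, such as in-order or post-order. For $c\ge8$, there is an execution on an initially empty chromatic tree in which each of at most $c$ processes invokes one operation, and at least $4^{\lfloor(c-2)/6\rfloor}=\Omega(2^{c/3})$ attempts fail in one epoch.*

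*Proof.* Let $m=\lfloor(c-2)/6\rfloor$. First, $2m+1$ processes insert keys in decreasing order, one after another. Each is paused just after its successful SCX, so no rebalancing occurs. Below the sentinels, the tree is now a path of left children $u_0,\dots,u_{2m}$. Node $u_{2m}$ is a leaf, and each other $u_j$ has a leaf $\ell_j$ as its right child.

Let $w_i=u_{2i}$. For $1\le i\le m$, let $U_i$ delete the key in $\ell_{2i-1}$, and assign four processes to it. The first LLX of $U_i$ is on the grandparent $u_{2i-2}=w_{i-1}$. The other three nodes of $V_i$ are in the left subtree of $w_{i-1}$, so
$$Z_i=\{u_{2i-1},\ \ell_{2i-1},\ u_{2i}\}.$$
These sets are pairwise disjoint, and $w_i\in Z_i$. The trigger is an Insert of the key already in $\ell_0$. Lemma 3 gives $4^m$ failures using $6m+2$ processes. ∎

Each failed attempt takes at least one step, so the amortized step complexity of this version of the chromatic tree is $2^{\Omega(c)}$.

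### 6.2 Validating before freezing

In the preceding execution, each failing attempt is already doomed before it finishes its LLXs. A natural remedy is to call the validation primitive VLX$(V)$ just before the SCX, and to give up without freezing anything if a node is stale. This does not remove the exponential cost.

**Theorem 9.** *Suppose $V$ is sorted in in-order, and every attempt calls VLX$(V)$ immediately before its SCX. There is an execution on an initially empty chromatic tree in which each of at most $c$ processes invokes one operation, and $\Omega(\varphi^{c/3})$ attempts fail in one epoch.*

*Proof.* We may assume $c\ge10$. Let $m=\lfloor(c-1)/3\rfloor$. Insert $m+2$ keys in increasing order, pausing each process after its successful SCX. This creates a path of right children $u_0,\dots,u_{m+1}$, where $u_{m+1}$ is a leaf and each other $u_i$ has a left leaf child $\ell_i$. The in-order is $\ell_0,u_0,\ell_1,u_1,\dots$. We use two further families of processes.

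- For $1\le i\le m$, $D_i$ deletes the key in $\ell_i$, using $V=\langle u_{i-1},\ell_i,u_i,u_{i+1}\rangle$.
- For $2\le i\le m$, $I_i$ inserts the key already in $\ell_i$, using $V=\langle\ell_i,u_i\rangle$.

There are $3m+1$ processes in all. A process *prepares* by running an attempt alone, up to and including its VLX, which therefore returns True. We say $D_i$ is *loaded* if it has prepared, $u_{i-1}$ is not stale for it, and some other node of its $V$ is stale.

Suppose $D_i$ is loaded and all $D_j,I_j$ with $j<i$ are idle. Define Run$(i)$ as follows. If $i\le2$, let $D_i$ perform its SCX. Otherwise:

1. $I_{i-1}$ and $D_{i-2}$ prepare.
2. $D_i$ performs its SCX.
3. Perform Run$(i-2)$.
4. $D_{i-1}$ prepares, and then $I_{i-1}$ performs its SCX.
5. Perform Run$(i-1)$.

We show by induction that every SCX in Run$(i)$ aborts, that no node after $u_i$ in in-order is frozen, and that all participants finish idle.

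The SCX of $D_i$ freezes a non-empty proper prefix of its $V$ and aborts. This proves the cases $i\le2$. For $i>2$, step 2 freezes $u_{i-1}$ and no earlier node, so $D_{i-2}$ is loaded for step 3. Step 3 freezes no node after $u_{i-2}$. Thus, in step 4, $u_{i-1}$ is stale for $I_{i-1}$ but $\ell_{i-1}$ is not. Its SCX freezes $\ell_{i-1}$ and aborts, which loads $D_{i-1}$ for step 5.

The number of failures satisfies $f(i)=f(i-1)+f(i-2)+2$ with $f(1)=f(2)=1$. To begin, let $D_m$ prepare and let $I_m$ run alone and succeed. This loads $D_m$, and Run$(m)$ gives $\Omega(\varphi^m)$ failures. ∎

## 7 Conclusion

With the implementation of [3], the progress property of the tree update template cannot be strengthened to a polynomial bound under its present postconditions. Adding TOP gives such a bound, and that bound is optimal among all traversal orders. For a tree of logarithmic height with constant-size updates that satisfy RETRY and TOP, it is $O(c\sqrt{\log n})$ failed attempts per success, amortized, with no analysis specific to the data structure.

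The data structure in Theorem 2 was designed to be slow. We do not know whether a natural search tree exhibits the factor $\sqrt h$. We also leave open whether another implementation of LLX and SCX can guarantee $O(c)$ failures per success for every traversal order, while keeping $k+1$ CAS steps per uncontended update and $O(k)$ steps per primitive.

## Appendix A: Proofs of the Upper Bounds

Fix a finite execution with $s$ successful SCXs, and hence $s+1$ epochs. All updates have size at most $k$ and satisfy RETRY. Let $b_e$ be the maximum number of times that any one node is frozen in epoch $e$.

### A.1 Properties that hold for every order

**Definition 10.** If an SCX $S$ freezes a node $r$, its *tenure at $r$* is the interval from the linearization point of its attempt's LLX$(r)$ to the end of $S$. If $S$ does not end, the tenure lasts until the end of the execution.

**Lemma 11.** *Tenures at the same node are disjoint. During the tenure of $S$ at $r$, until $S$ performs an update CAS, $r$ is in the tree and has the children in the snapshot used by $S$.*

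*Proof.* Suppose $S$ freezes $r$ before $T$ does. By F2, the LLX$(r)$ of $T$ is linearized after $S$ freezes $r$. By F1, $S$ has ended by then. Thus the tenures are disjoint.

The second claim holds at the start of the tenure, by F1. By F2 and F3, an update CAS that changes or removes $r$ lies in its own SCX's tenure at $r$. So no other SCX can change or remove $r$ during the tenure of $S$. ∎

**Lemma 12.** *The number of failed attempts is at most $cs+ck\sum_e(2b_e+1)$.*

*Proof.* A terminated attempt that is not inner contains an update CAS. Each process has at most $s$ such attempts.

Consider a failed inner attempt in epoch $e$. It starts from $entry$, so every node it reaches is in the tree throughout the epoch. By F2 and F4, for some node $r$ on which it performs LLX, the attempt contains a freeze of $r$ or the end of an SCX that has frozen $r$.

For a fixed $r$, the epoch contains at most $b_e$ events of the first kind. It contains at most $b_e+1$ of the second kind since, by Lemma 11, at most one SCX that froze $r$ before the epoch ends during it. The attempts of one process are disjoint in time and, by RETRY, involve at most $k$ nodes. So each process has at most $k(2b_e+1)$ failed inner attempts in the epoch. ∎

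*Proof of Theorem 6.* Fix an epoch $e$. At most $2c$ attempts overlap it without being inner. Let $v_1,\dots,v_M$ be the nodes on which its failed inner attempts perform LLXs, listed in the traversal order. Any other node is frozen at most $2c$ times in the epoch.

Let $m_i$ be the number of processes that access $v_i$ by LLX in these attempts. By RETRY, $\sum_i m_i\le kc$. Let $a_i$ be the number of SCXs of inner attempts whose first unfrozen node is $v_i$, and let
$$A_i=2c+\sum_{j\ge i}a_j,\qquad A_{M+1}=2c.$$

An SCX of an inner attempt that freezes $v_i$ must abort at a later node, by PC8. Hence $v_i$ is frozen at most $A_{i+1}$ times in the epoch. Every attempt counted by $a_i$ contains one of these freezes, so $a_i\le m_iA_{i+1}$. Therefore
$$A_i\le(1+m_i)A_{i+1}\le2^{m_i}A_{i+1}.$$
It follows that $b_e\le A_1\le2c\cdot2^{kc}$. Lemma 12 completes the proof. ∎

### A.2 Blame under TOP

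From now on, assume that TOP holds and the height is always at most $h$. Let $\mu=s+c$.

An SCX $S$ is *effective* if it freezes at least one node. In that case, $top(S)$ is the first node of its $V$, and $\tau(S)$ is the time at which it freezes this node. If $S$ is effective and aborts, let $z(S)$ be the first node it does not freeze. Let $\beta(S)$ be the first SCX to freeze $z(S)$ after the LLX$(z(S))$ of $S$ is linearized. By F2, this freeze occurs before $S$ aborts.

**Lemma 13.** *Let $S$ be an effective SCX that aborts, and let $T=\beta(S)$.*

1. *$z(S)=top(T)$.*
2. *At time $\tau(T)$, $top(S)$ is a proper ancestor of $top(T)$. This time lies in the tenure of $S$ at every node on the path from $top(S)$ to the parent of $top(T)$.*
3. *The map $\beta$ is injective.*

*Proof.* Let $z=z(S)$, and let $\tau$ be the time at which $T$ freezes $z$. In the attempt of $S$, follow sources from $z$ back to $top(S)$. By TOP, the nodes encountered precede $z$ in $V$, so $S$ freezes all of them. Their LLXs precede LLX$(z)$, which is linearized before $\tau$, and $\tau$ precedes the abort of $S$. So $\tau$ lies in the tenure of $S$ at each of these nodes. By Lemma 11, at time $\tau$ they form a path in the tree from $top(S)$ to the parent $y$ of $z$.

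Suppose $z\ne top(T)$. By TOP, $T$ froze its own source $y'$ of $z$ before $\tau$. Time $\tau$ lies in the tenure of $T$ at $y'$ and precedes any update CAS of $T$. By Lemma 11, $y'$ is the parent of $z$ at time $\tau$, so $y'=y$. But $S\ne T$, since $S$ does not freeze $z$. Thus two tenures at $y$ overlap, a contradiction. Hence $z=top(T)$ and $\tau=\tau(T)$, which proves Claims 1 and 2.

Finally, $T$ determines $S$: it is the SCX whose tenure at the parent of $top(T)$ contains $\tau(T)$. ∎

Call an effective SCX *terminal* if it is not in the image of $\beta$. Since $\beta$ is injective, the number of terminal SCXs equals the number of effective SCXs that do not abort. Each of the latter is successful or is still in progress at the end of the execution. So there are at most $\mu$ terminal SCXs.

### A.3 Counting freezes

**Lemma 14.** *The execution contains at most $3k^2h\mu$ freezes.*

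*Proof.* The height of a node is the height of its subtree. For an effective $S$, let $H(S)\in[0,h]$ be the height of $top(S)$ at time $\tau(S)$.

Let $\mathcal A$ be the set of effective SCXs that abort. For $S\in\mathcal A$, node $top(S)$ is in the tree throughout the tenure of $S$ at it. Let $\delta(S)$ be the sum of the absolute changes in its height during this tenure. Both $\tau(S)$ and $\tau(\beta(S))$ lie in the tenure. By Claim 2 of Lemma 13,
$$1\le H(S)-H(\beta(S))+\delta(S).\tag{1}$$

By F3, an update CAS changes the height of a surviving node only if that node contains $fld$ or is an ancestor of the node that does. There are at most $h$ such nodes. Each height changes by at most $k$, since at most $k$ nodes are removed and at most $k$ are added. Tenures at a node are disjoint, so $\sum_{S\in\mathcal A}\delta(S)\le khs$.

Since $\beta$ is injective, $\beta(S)$ ranges exactly once over the effective SCXs that are not terminal. Therefore
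$$\sum_{S\in\mathcal A}\big(H(S)-H(\beta(S))\big)\le\sum_{T\text{ terminal}}H(T)\le h\mu.$$

Summing (1) gives $|\mathcal A|\le h\mu+khs$. So there are at most $\mu+h\mu+khs\le3kh\mu$ effective SCXs, and each freezes at most $k$ nodes. ∎

Let $F_e$ be the number of freezes in epoch $e$. Let $t_e$ be the number of terminal SCXs $T$ with $\tau(T)$ in epoch $e$.

**Lemma 15.** *For every epoch $e$, we have $b_e\le t_e+2\min\{ck,\sqrt{F_e}\}$.*

*Proof.* By Lemma 11, only nodes of the epoch's tree are frozen during the epoch. For each such node $v$, define three quantities.

- $n(v)$ is the number of times $v$ is frozen in the epoch.
- $t(v)$ is the number of these freezes that are the first freeze of a terminal SCX.
- $x(v)$ is the number of tenures at $v$ that contain an update CAS bounding the epoch.

Then $\sum_v t(v)=t_e$, and $x(v)\le2$ by Lemma 11. Each bounding step lies in tenures of at most $c$ SCXs, one per process, and each of these freezes at most $k$ nodes. Hence $\sum_v x(v)\le2ck$.

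Consider a freeze of $v$ by an SCX $T$ in the epoch, and suppose it is not counted by $t(v)$. We show that $v$ has a parent $y$, and assign to this freeze a tenure at $y$ that contains it.

- If $v\ne top(T)$, then $T$ has already frozen its source of $v$. By Lemma 11, this source is the parent $y$ of $v$. Assign the tenure of $T$ at $y$.
- If $v=top(T)$, then $T=\beta(S)$ for some $S$, and $z(S)=v$. By Lemma 13, the freeze lies in the tenure of $S$ at the parent $y$ of $v$. Assign this tenure.

For a fixed $v$, the assignment is injective. The tenure of an SCX $S$ can be assigned only to its own freeze of $v$ or to the freeze of $v$ by $\beta(S)$. In the second case, $S$ does not freeze $v$, so both cannot happen.

A tenure at $y$ that overlaps the epoch either has its freeze in the epoch or contains a bounding update CAS. Consequently,
$$n(v)\le n(y)+x(y)+t(v)\quad\text{if $y$ is the parent of $v$},\qquad n(entry)=t(entry).\tag{2}$$

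Choose $v_0$ with $n(v_0)=b_e$, and let $v_0,v_1,\dots,v_D=entry$ be its path to the root. Let $w=b_e-t_e$. We may assume $w>0$. Applying (2) along the whole path gives
$$w\le\sum_{d=1}^D x(v_d)\le\min\{2ck,\,2D\}.$$
Applying it along the first $d$ edges gives $n(v_d)\ge w-2d$. Since $w/2\le D$,
$$F_e\ge\sum_{0\le d<w/2}(w-2d)\ge\frac{w^2}{4}.$$
Thus $w\le2ck$ and $w\le2\sqrt{F_e}$. ∎

*Proof of Theorem 1.* There are $s+1\le\mu$ epochs, and $\sum_e t_e\le\mu$. By the Cauchy–Schwarz inequality and Lemma 14,
$$\sum_e\sqrt{F_e}\le\sqrt{\mu\cdot3k^2h\mu}=k\mu\sqrt{3h}.$$
Lemma 15 now gives
$$\sum_e b_e\le\mu+2k\mu\min\{c,\sqrt{3h}\}.$$
By Lemma 12, the number of failed attempts is $O(k^2c\min\{c,\sqrt h\}\,\mu)$, as required. ∎
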